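# A Sharp Sampling Threshold for Kernel Learning of the Darcy Solution Operator in Periodic Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of PDE solution operators proposed by Hu and Ortega is analyzed for Darcy flow on a smooth bounded domain in $\mathbb R^d$, $d\ge2$. The permeability is $a(x/\varepsilon)$, where $a$ is smooth, positive, periodic, and not constant along any direction. The estimator uses the Matérn kernel with native space $H^m$, for an integer $m>2+d/2$, and $N$ uniformly random points both in the domain and on its boundary. Its $H^1$ error, taken uniformly over a Sobolev ball of inputs, is shown to vanish in probability as $\varepsilon\to0$ if and only if $N\varepsilon^{d(m-1)/(m-2)}\to\infty$ and the regularization parameter satisfies $\lambda=o(\varepsilon^{2m-2})$. Both conditions remain necessary for every placement of the points, and for each single nonzero source with zero boundary data. Resolving the medium is therefore not enough: the number of points per period cell must grow as a power of $1/\varepsilon$.

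The operator learned below the threshold is also identified, provided that $N\ge\varepsilon^{-d-\theta}$ for some $\theta>0$ and $\lambda=O(\varepsilon^{2m-2})$. It can contain a spurious absorption term, or it can ignore the source and replace the effective permeability by another tensor. For the Gaussian kernel with fixed bandwidth and $\lambda=N^{-\alpha}$, the learned pressure gradient tends to zero whenever the number of random points tends to infinity at most polynomially in $1/\varepsilon$.

## 1. Introduction

Groundwater flow and heat conduction in composites are described by elliptic partial differential equations (PDEs) whose coefficients vary on a scale much smaller than the domain. Such equations are expensive to solve, and they often have to be solved for many sources and boundary conditions. This makes them a natural target for methods that learn the whole solution operator at once.

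Hu and Ortega [14] recently proposed a method of this kind, based on physics-informed kernel ridge regression. They proved uniform convergence rates for a fixed equation, and their Darcy experiments show little sensitivity to the permeability field. We ask how far these results can be made uniform in the heterogeneity of the medium. Consider the problem

$$
\begin{cases}
\mathcal L_\varepsilon u:=-\nabla\cdot\big(a(x/\varepsilon)\nabla u\big)=f & \text{in } D,\\
u=g&\text{on }\partial D,
\end{cases}\tag{1.1}
$$

where $a$ is smooth, periodic, and known. *Our goal is to determine exactly how many samples, and how little regularization, the estimator needs in order to learn $\mathcal T_\varepsilon:(f,g)\mapsto u$ as $\varepsilon\to0$, and to describe what it learns when these requirements are not met.*

### 1.1. Literature review

The solutions of (1.1) converge to those of a homogenized equation with constant coefficients [1, 15, 20]. Conforming linear finite elements of mesh size $h$ have energy error $O(h/\varepsilon)$, by Céa's lemma and the bound $\|u\|_{H^2}=O(1/\varepsilon)$. They therefore converge as soon as the number of unknowns per period cell tends to infinity. The need for a polynomially growing number of unknowns per wavelength is familiar from another setting, the Helmholtz equation, where it is called the pollution effect [2].

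Neural solvers that minimize the strong residual are known to struggle with (1.1) [18]. Gangal, Kim, and Carney [11] relate this to a neural tangent kernel matrix that grows like $\varepsilon^{-2}$. Katende [16] shows that the strong-form loss is statistically ill conditioned, starting from the fact that the residual of a fixed smooth function has size $1/\varepsilon$. Luo and Zhou [19] derive a modified equation for residual minimization with discontinuous coefficients, where the samples miss the interfaces. The obstruction studied here concerns the exact minimizer of a convex problem, with a smooth coefficient that the samples fully resolve.

Kernel collocation has a well-developed theory of upper bounds [10, 12, 4], and recent work treats misspecified targets, faster statistical rates, and nonlinear equations [5, 7, 3]. These results concern a fixed differential operator. The same is true of the rate $N^{-\min\{\alpha\gamma,(1-2\alpha)/2\}}$ obtained in [14] for $\lambda\propto N^{-\alpha}$, $0<\alpha<1/2$, under a source condition of order $\gamma$. There, both the constant and the input class depend on the operator. For a fill distance $h$, the classical residual bound has the form $h^{m-2}\|u\|_{H^m}$. Inserting $\|u\|_{H^m}\approx\varepsilon^{1-m}$ formally suggests our threshold as a sufficient condition, but gives no information on its necessity. Kernels built from the Green's function of the medium [21] follow a different principle and are not considered here.

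We are not aware of an earlier lower bound of this type, or of an earlier description of the limit operator. Our proofs use two-scale convergence [20, 1] and the method of $\Gamma$-convergence [9]. Placing bumps between sample points is a standard device in optimal recovery; see, for example, [6]. That random points lose no logarithm when the error is measured in a weaker $L^p$ norm was shown by Krieg and Sonnleitner [17]. The way in which many point constraints produce a bulk term is analogous to the "strange term" of Cioranescu and Murat [8].

### 1.2. Main results

Given points $X_1,\dots,X_N\in D$ and $Y_1,\dots,Y_N\in\partial D$, write $\|r\|_X^2=\frac1N\sum_i r(X_i)^2$, and define $\|\cdot\|_Y$ in the same way. For a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and for $\lambda>0$, set

$$
\widehat{\mathcal T}_{\lambda,N}(f,g):=\operatorname*{arg\,min}_{u\in\mathcal H_K}\ \|\mathcal L_\varepsilon u-f\|_X^2+\|u-g\|_Y^2+\lambda\|u\|_K^2 .\tag{1.2}
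$$

Up to a factor two in $\lambda$, this is the estimator of [14] with equally many interior and boundary points. The assumptions of Section 2.1 are in force throughout. Except in Section 3.3, $K$ is the Matérn kernel of integer order $m>2+d/2$. The critical sample size is

$$
N_\varepsilon^*:=\varepsilon^{-d(m-1)/(m-2)} .
$$

The paper is organized as follows.

1. In Section 2, we split the RKHS norm of an approximate solution into two parts (Proposition 2.2). One part is a Dirichlet energy with an explicit tensor $Q$. The other measures the roughness of the residual. We then show that random samples give the residual a deterministic effective weight (Proposition 2.5).

2. In Section 3, we prove the main results. Theorem 3.1 shows that the conditions
$$
N/N_\varepsilon^*\to\infty\qquad\text{and}\qquad \lambda=o(\varepsilon^{2m-2})\tag{1.3}
$$
are necessary for convergence in $H^1$, for arbitrary points and each input $(f,0)$ with $0\ne f\in H^{m-2}(D)$. For uniformly random points they are also sufficient (Corollary 3.3). More generally, for such points with $N\ge\varepsilon^{-d-\theta}$ and $\lambda=O(\varepsilon^{2m-2})$, Theorem 3.2 shows that the estimator converges, along subsequences and uniformly over inputs, to the minimizer of
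$$
A\|\mathcal L_0u-f\|^2_{L^2(D)}+B\|u-g\|^2_{L^2(\partial D)}+\int_DQ\nabla u\cdot\nabla u .
$$
Here $\mathcal L_0$ is the homogenized operator, and the weights $A$ and $B$ are both infinite exactly when (1.3) holds. Section 3.3 gives lower bounds for other kernels and bandwidths.

3. In Section 4, we work out planar examples with $m=4$, where $N^*_\varepsilon=\varepsilon^{-3}$. In one of them, an isotropic effective medium is learned as a medium with anisotropy ratio $64$. Section 5 concludes, and Appendix A contains two auxiliary proofs.

## 2. Methodology

### 2.1. Problem formulation

Let $d\ge2$, and let $D\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, normalized to have volume one. Let $\sigma$ be the uniform probability measure on $\partial D$. The function $a\in C^\infty(\mathbb R^d)$ is positive and $\mathbb Z^d$-periodic, and

$$
\operatorname{span}\{\nabla a(y):y\in\mathbb R^d\}=\mathbb R^d .\tag{2.1}
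$$

We write $\|\cdot\|$ for the $L^2(D)$ norm, $\nabla^j$ for the full tensor of derivatives of order $j$, and $\varphi_\varepsilon(x)=\varphi(x/\varepsilon)$ for periodic $\varphi$. A *cutoff* is a function in $C_c^\infty(D)$ with values in $[0,1]$. Limits are taken along sequences $(\varepsilon_n,N_n,\lambda_n)$ with $\varepsilon_n\to0$, and we omit the index $n$ from these three parameters. Constants $c,C>0$ do not depend on $n$.

**The kernel.** Fix an integer $m>2+d/2$ and put $k=m-2$. The Matérn norm is

$$
\|u\|_K^2=\min\Big\{\int_{\mathbb R^d}(1+|\xi|^2)^m|\widehat U(\xi)|^2\,d\xi:\ U|_D=u\Big\},
$$

where the Fourier transform is unitary. This norm is equivalent to that of $H^m(D)$. By Plancherel's theorem,

$$
\begin{aligned}
\|u\|_K&\ge\max\{\|\nabla^mu\|,\|\nabla^k\Delta u\|\},\\
\|u\|_K&\le\|\nabla^k\Delta u\|+C\|u\|_{H^{m-1}}\quad\text{if $u$ has compact support in $D$.}
\end{aligned}\tag{2.2}
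$$

The input space is $\mathcal F=H^k(D)\times H^{m-1/2}(\partial D)$. Its elements are continuous, and $\mathcal T_\varepsilon$ maps it into $\mathcal H_K$, so the model is well specified. Set

$$
h=N^{-1/d},\qquad B_n=\frac{\varepsilon^{2m-2}}{\lambda},\qquad
\kappa_n=\frac{\lambda+h^{2k}}{\varepsilon^{2m-2}}=\frac1{B_n}+\Big(\frac{N^*_\varepsilon}{N}\Big)^{2k/d}.\tag{2.3}
$$

Condition (1.3) says that $\kappa_n\to0$. The estimator (1.2) minimizes the rescaled risk

$$
J_n(u)=B_n\big(\|\mathcal L_\varepsilon u-f\|_X^2+\|u-g\|_Y^2\big)+\varepsilon^{2m-2}\|u\|_K^2 .\tag{2.4}
$$

**Homogenization.** Let $\chi_i$ be the smooth mean-zero solution of $\nabla\cdot(a(e_i+\nabla\chi_i))=0$ on the torus $\mathbb T^d$. Let $\Phi$ be the matrix with columns $e_i+\nabla\chi_i$, and put $\bar a=\int_{\mathbb T^d}a\Phi$. The homogenized operator is $\mathcal L_0=-\nabla\cdot(\bar a\nabla)$, with Dirichlet solution operator $\mathcal T_0$. Define

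$$
\operatorname{dist}_\varepsilon(v,u)=\|v-u\|+\|\nabla v-\Phi_\varepsilon\nabla u\| .
$$

We use two classical facts [1, 20], [15, Chapter 1].

- **(H1)** A bounded sequence $v_n$ in $L^2(D)$ has a subsequence with a two-scale limit $v\in L^2(D\times\mathbb T^d)$. This means that $\int v_n(x)\psi(x,x/\varepsilon)\,dx\to\iint v\psi$ for all smooth $\psi$. The norm of $v$ is at most $\liminf\|v_n\|$ along that subsequence. If $\varepsilon^j\nabla^jv_n$ is also bounded, its two-scale limit is $\nabla_y^jv$. If $u_n\rightharpoonup u$ in $H^1(D)$, every two-scale limit of $\nabla u_n$ has the form $\nabla u+\nabla_yu_1$ with $u_1\in L^2(D;H^1(\mathbb T^d))$.

- **(H2)** If $(F_n,g_n)\to(F,g)$ in $H^{-1}(D)\times H^{1/2}(\partial D)$, then $\operatorname{dist}_\varepsilon(\mathcal T_\varepsilon(F_n,g_n),\mathcal T_0(F,g))\to0$.

The kernel gives rise to a second effective tensor,

$$
Q_{ij}=\int_{\mathbb T^d}\nabla^m\chi_i:\nabla^m\chi_j,\qquad q(u,v)=\int_DQ\nabla u\cdot\nabla v,\qquad q(u)=q(u,u).\tag{2.5}
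$$

It is positive definite. Indeed, if $Q\xi\cdot\xi=0$, then $\sum_i\xi_i\chi_i$ is constant. The cell equation then gives $\xi\cdot\nabla a\equiv0$, and so $\xi=0$ by (2.1).

**Bumps.** Fix a nonnegative $\beta\in C_c^\infty((0,1)^d)$ with integral one. For $0<\rho\le1$, let $\omega_\rho(x)=\sum_j\beta(x/\rho-j)$, where the sum runs over those $j\in\mathbb Z^d$ for which the cube $\rho(j+(0,1)^d)$ contains no $X_i$. The function $\omega_\rho$ vanishes at every $X_i$, has mean one on each empty cube, and satisfies $|\nabla^l\omega_\rho|\le C_l\rho^{-l}$. The occupied cubes have total volume at most $N\rho^d$.

### 2.2. The kernel norm in a periodic medium

For an open set $U\subset D$, put $|v|_{l,U}=\sum_{j=0}^l\varepsilon^j\|\nabla^jv\|_{L^2(U)}$ and $|v|_l=|v|_{l,D}$. We shall use the interpolation inequality

$$
\varepsilon^j\|\nabla^jv\|\le C\|v\|^{1-j/l}\big(\varepsilon^l\|v\|_{H^l}\big)^{j/l},\qquad 0\le j\le l.\tag{2.6}
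$$

The next lemma is elliptic regularity on the scale $\varepsilon$. It is proved in Appendix A.

**Lemma 2.1.** *Let $u\in H^m(D)$, let $U\subset D$ be open, and let $U'=\{x\in D:\operatorname{dist}(x,U)<C\varepsilon\}$. For small $\varepsilon$,*

$$
\varepsilon|\mathcal L_\varepsilon u|_k+|\nabla u|_{m-1}\le C\big(\|\nabla u\|+\varepsilon^{m-1}\|u\|_K\big),\tag{2.7}
$$

$$
|\nabla u|_{m-1,U}\le C\Big(\|\nabla u\|_{L^2(U')}+\varepsilon|\mathcal L_\varepsilon u|_{k,U'}+(|U'|^{1/2}+\varepsilon)\|u\|_{H^{m-1/2}(\partial D)}\Big),\tag{2.8}
$$

*with constants independent of $U$.*

Call a sequence $F_n\in H^k(D)$ *admissible* if $\varepsilon\|F_n\|\to0$ and $\varepsilon^{m-1}\|F_n\|_{H^k}$ is bounded. Since $m-1=k+1$, inequality (2.6) shows that every admissible sequence satisfies

$$
\varepsilon|F_n|_{k-1}\to0 .\tag{2.9}
$$

We measure the roughness of $F$ by $RF:=\varepsilon^{m-1}a_\varepsilon^{-1}\nabla^kF$.

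**Proposition 2.2 (Splitting of the kernel norm).**

*(i) Suppose that $u_n\rightharpoonup u$ in $H^1(D)$, that $\varepsilon^{m-1}\|u_n\|_K$ is bounded, and that $F_n=\mathcal L_\varepsilon u_n$ is admissible. Then $a_\varepsilon\nabla u_n\rightharpoonup\bar a\nabla u$ in $L^2$, and for every cutoff $\zeta$,*

$$
\liminf\big(\varepsilon^{2m-2}\|u_n\|_K^2-\|\zeta RF_n\|^2\big)\ge\int_D\zeta^2\,Q\nabla u\cdot\nabla u .
$$

*(ii) Let $(f_n,g_n)$ be bounded in $\mathcal F$, and let $r_n$ be admissible and supported in a fixed compact subset of $D$. Suppose that $(f_n+r_n,g_n)\to(F,g)$ in $H^{-1}\times H^{1/2}$. Then $u_n=\mathcal T_\varepsilon(f_n+r_n,g_n)$ and $u=\mathcal T_0(F,g)$ satisfy*

$$
\varepsilon^{2m-2}\|u_n\|_K^2=q(u)+\|Rr_n\|^2+o(1).
$$

*Proof.* (i) Test the equation $\mathcal L_\varepsilon u_n=F_n$ with $\varepsilon\psi(x,x/\varepsilon)$, where $\psi$ is smooth and compactly supported in $x$. Since $\varepsilon\|F_n\|\to0$, every two-scale limit of $\nabla u_n$ satisfies $\nabla_y\cdot(a(\nabla u+\nabla_yu_1))=0$. It therefore equals $\Phi(y)\nabla u(x)$. This proves the convergence of the fluxes.

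Put $b=\nabla a/a$ and $S_n=\varepsilon^k\nabla^k(b_\varepsilon\cdot\nabla u_n)$. We differentiate the identity $-\Delta u_n=a_\varepsilon^{-1}F_n+\varepsilon^{-1}b_\varepsilon\cdot\nabla u_n$ and use (2.9) to obtain

$$
-\varepsilon^{m-1}\nabla^k\Delta u_n=RF_n+S_n+o(1)\quad\text{in }L^2(D).
$$

By (2.7), both $S_n$ and $\varepsilon\nabla S_n$ are bounded in $L^2$. One integration by parts and (2.9) then give

$$
\Big|\int_D\zeta^2\,RF_n:S_n\Big|\le C\,\varepsilon^k\|\nabla^{k-1}F_n\|\ \big\|\varepsilon\nabla(\zeta^2a_\varepsilon^{-1}S_n)\big\|\to0 .
$$

Hence

$$
\varepsilon^{2m-2}\|\zeta\nabla^k\Delta u_n\|^2=\|\zeta RF_n\|^2+\|\zeta S_n\|^2+o(1).\tag{2.10}
$$

The cell equation reads $b\cdot(e_i+\nabla\chi_i)=-\Delta\chi_i$. By (H1), the two-scale limit of $S_n$ is therefore $-\sum_i\partial_iu(x)\nabla^k\Delta\chi_i(y)$. By Parseval's identity, its squared $L^2$ norm in $y$ is $Q\nabla u\cdot\nabla u$. The claim follows from (2.2), (2.10), and the lower semicontinuity in (H1).

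(ii) By (H2), $\operatorname{dist}_\varepsilon(u_n,u)\to0$. By (2.8) with $U=D$, the quantity $|\nabla u_n|_{m-1}$ is bounded. Thus part (i) applies, and moreover $\varepsilon^{m-1}\|u_n\|_{H^{m-1}}\to0$. Since $\|Rf_n\|\to0$, part (i) gives the inequality "$\ge$" when $\zeta$ equals one on the supports of the $r_n$ and increases to one.

For the reverse inequality, we first show that $\|S_n\|^2\to q(u)$. Let $\Psi\in C^\infty(\overline D)^d$ satisfy $\|\Psi-\nabla u\|\le\delta\le1$, and put $s_n=b_\varepsilon\cdot(\nabla u_n-\Phi_\varepsilon\Psi)$. Then

$$
\limsup\|s_n\|\le C\delta,\qquad\limsup\varepsilon^{k+1}\|s_n\|_{H^{k+1}}\le C .
$$

The constants do not depend on $\Psi$, because each derivative that falls on $\Psi$ gains a factor $\varepsilon$. By (2.6), $\limsup\varepsilon^k\|\nabla^ks_n\|\le C\delta^{1/(k+1)}$. Periodic averaging gives $\|\varepsilon^k\nabla^k(b_\varepsilon\cdot\Phi_\varepsilon\Psi)\|^2\to\int Q\Psi\cdot\Psi$. Letting $\delta\to0$ proves that $\|S_n\|^2\to q(u)$.

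Now let $U_\delta=\{x\in D:\operatorname{dist}(x,\partial D)<\delta\}$, with $\delta$ so small that $r_n=0$ on $U_{2\delta}$. Let $\zeta$ be a cutoff equal to one outside $U_\delta$. By (2.2) and (2.10),

$$
\varepsilon^{2m-2}\|\zeta u_n\|_K^2\le\|Rr_n\|^2+q(u)+o(1).
$$

By (2.8) and $\operatorname{dist}_\varepsilon(u_n,u)\to0$,

$$
\limsup\varepsilon^{m-1}\|(1-\zeta)u_n\|_K\le C\limsup|\nabla u_n|_{m-1,U_\delta}\le C\big(\|\nabla u\|_{L^2(U_{2\delta})}+|U_{2\delta}|^{1/2}\big),
$$

with $C$ independent of $\delta$. We conclude by the triangle inequality, letting $\delta\to0$. ∎

**Remark 2.3 (Origin of the threshold).** By part (ii), the true solution has RKHS norm of order $\varepsilon^{1-m}$, because every macroscopic gradient comes with an oscillating corrector. The estimator can avoid this cost. It can solve the equation with a source that agrees with $f$ at the samples but averages to zero between them, at a cost of order $h^{2-m}$. The two costs balance at $N=N^*_\varepsilon$.

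### 2.3. From random samples to an effective weight

We say that the points are *uniformly random* if they are independent, the $X_i$ are uniform in $D$, and the $Y_i$ have law $\sigma$. The following sampling inequalities are proved in Appendix A.

**Proposition 2.4.** *Let the points be uniformly random, let $N\to\infty$, and put $\bar h=\varepsilon+(N^{-1}\log N)^{1/d}$. With probability tending to one, every $u\in H^m(D)$ satisfies*

$$
\|\nabla u\|\le C\big(\varepsilon\|\mathcal L_\varepsilon u\|_X+\bar h^{m-1}\|u\|_{H^m}\big),\tag{2.11}
$$

$$
\|u\|_Y\le C\big(\|u\|_{L^2(\sigma)}+h^{m-1}\|u\|_{H^m}\big).\tag{2.12}
$$

*Moreover, there is a random function $w\ge1$ on $D$, with $\sup_{x}\mathbb E\,w(x)^t\le C_t$ for every $t\ge1$, such that*

$$
\int_D\frac{r^2}{w}\le C\big(\|r\|_X^2+h^{2k}\|r\|_{H^k}^2\big)\qquad\text{for all }r\in H^k(D).\tag{2.13}
$$

In the rest of this subsection, we assume that for some fixed $\theta\in(0,1)$ and $C_0>0$,

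$$
N\ge\varepsilon^{-d-\theta},\qquad\lambda\le C_0\,\varepsilon^{2m-2}.\tag{2.14}
$$

Then $h=o(\varepsilon)$, $\bar h\le2\varepsilon$ for large $n$, and $B_n\ge1/C_0$. Since $2k>d$, we also have $\kappa_n\le C\varepsilon^{\theta-2}$.

By Proposition 2.2, a residual $r$ contributes

$$
\mathcal E(r)=B_n\|r\|_X^2+\|Rr\|^2
$$

to the risk. For each period cell $\Box=x_\Box+(0,\varepsilon)^d\subset D$, with $x_\Box\in\varepsilon\mathbb Z^d$, define

$$
M_\Box=\varepsilon^{-d}\max_{r\in H_0^k(\Box)}\Big(2\int r-\mathcal E(r)\Big),\qquad A_n=\frac1{\mathbb E M_\Box}.\tag{2.15}
$$

Functions in $H^k_0(\Box)$ are extended by zero. The law of $M_\Box$ does not depend on the cell. The maximizer $W_\Box$ satisfies $\int W_\Box=\mathcal E(W_\Box)=\varepsilon^dM_\Box$. We call $A_n$ the *effective weight*.

**Proposition 2.5.** *Let the points be uniformly random and assume (2.14).*

*(i) For large $n$, we have $c\le A_n\kappa_n\le C$.*

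*(ii) For every $\phi\in C(\overline D)$, we have $A_n\varepsilon^d\sum_\Box\phi(x_\Box)M_\Box\to\int_D\phi$ in probability.*

*(iii) If $\lambda\sqrt N\to\infty$, then $A_n/B_n\to1$.*

*Proof.* (i) By (2.3) and (2.13),

$$
\int_D\frac{r^2}w\le C\kappa_n\big(B_n\|r\|_X^2+\varepsilon^{2m-2}\|r\|_{H^k}^2\big).\tag{2.16}
$$

For $r\in H_0^k(D)$, the right-hand side is at most $C\kappa_n\mathcal E(r)$, by Poincaré's inequality. The Cauchy–Schwarz inequality then gives $(\int W_\Box)^2\le C\kappa_n\mathcal E(W_\Box)\int_\Box w$. Hence $M_\Box\le C\kappa_n\varepsilon^{-d}\int_\Box w$, and

$$
\mathbb EM_\Box^2\le C\kappa_n^2 .\tag{2.17}
$$

For the lower bound we use two trial functions in (2.15). Taking $r(x)=t\beta((x-x_\Box)/\varepsilon)$, and optimizing over $t$ after taking expectations, we find

$$
\mathbb EM_\Box\ge\Big(B_n\int\beta^2+C_\beta\,\varepsilon^2\Big)^{-1}\ge\frac c{B_n}.\tag{2.18}
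$$

Next, choose $\rho\in[h/4,h/2]$ such that $\varepsilon/\rho$ is an integer, and take $r=t\mathbf 1_\Box\omega_\rho$. Each cube of side $\rho$ is empty with probability at least $3/4$. Thus $\mathbb EM_\Box\ge\frac32t-Ct^2\varepsilon^{2m-2}h^{-2k}$ for all $t>0$, which gives $\mathbb EM_\Box\ge c\,h^{2k}\varepsilon^{2-2m}$. Together with (2.18), this yields $\mathbb EM_\Box\ge c\kappa_n$.

(ii) Distinct cells have nonpositive covariance. To see this, let $n_1,n_2$ be the numbers of points in two cells. Given these numbers, the two configurations are independent and uniform. The function $\mu(j)=\mathbb E[M_{\Box_1}\mid n_1=j]$ is nonincreasing, since adding a point increases $\mathcal E$. The conditional law of $n_2$ is binomial with $N-n_1$ trials, so $\mathbb E[\mu(n_2)\mid n_1]$ is nondecreasing in $n_1$. Chebyshev's association inequality now gives

$$
\mathbb E[M_{\Box_1}M_{\Box_2}]=\mathbb E[\mu(n_1)\mu(n_2)]\le(\mathbb EM_\Box)^2 .
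$$

For $\phi\ge0$, the sum in (ii) therefore has variance at most $C\varepsilon^d$, by (i) and (2.17). Its expectation is a Riemann sum for $\int_D\phi$. The general case follows by linearity.

(iii) The space $H^k(D)$ is an RKHS with a bounded kernel. Computing the Hilbert–Schmidt variance of its empirical covariance operator shows that

$$
\Xi:=\sup\big\{\big|\|r\|_X^2-\|r\|^2\big|:\ \|r\|_{H^k}\le1\big\}
$$

satisfies $\mathbb E\,\Xi^2\le C/N$. For a small constant $c$, on the event $\Xi\le c\lambda$ we have

$$
\mathcal E(r)=B_n\big(\|r\|_X^2+\lambda\|a_\varepsilon^{-1}\nabla^kr\|^2\big)\ge B_n\|r\|^2\qquad\text{for }r\in H_0^k(\Box),
$$

and hence $M_\Box\le1/B_n$. The probability of this event tends to one. Also, $\kappa_n\le2/B_n$ for large $n$, because $h^{2k}\le1/N=o(\lambda)$. By (2.17), $\limsup B_n\mathbb EM_\Box\le1$. The reverse bound follows from (2.18), since $\beta$ can be chosen with $\int\beta^2$ arbitrarily close to one. ∎

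## 3. Lower bounds and uniform convergence

### 3.1. A lower bound for arbitrary sample points

The first theorem is deterministic. The points may depend on the medium and on the input.

**Theorem 3.1 (Lower bound on the reconstruction error).** *Let $0\ne f\in H^k(D)$. There is $c>0$, depending only on $D$, $a$, $m$, and $f$, such that for all sequences $\varepsilon\to0$, $N\ge1$, $\lambda>0$, and all choices of the sample points,*

$$
\liminf\big\|\nabla(\widehat{\mathcal T}_{\lambda,N}-\mathcal T_\varepsilon)(f,0)\big\|\ \ge\ c\,\min\{1,\liminf\kappa_n\}.
$$

*Proof.* Write $\widehat u_n=\widehat{\mathcal T}_{\lambda,N}(f,0)$, $u_n=\mathcal T_\varepsilon(f,0)$, $u_0=\mathcal T_0(f,0)$, and $q_0=q(u_0)>0$. We may assume that $s:=\min\{1,\liminf\kappa_n\}$ is positive and that the lower limit $e$ of the errors is finite. Pass to a subsequence along which the errors converge to $e$, and along which one of the two terms of $\kappa_n$ in (2.3) is always at least $s/3$.

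*Step 1: the risk can be lowered below $q_0$.* Suppose first that $1/B_n\ge s/3$. By Proposition 2.2(ii) with $r_n=0$, for $t>0$,

$$
\limsup J_n\big((1-t)u_n\big)\le(1-t)^2q_0+3t^2\|f\|_\infty^2/s\le q_0-tq_0+Ct^2/s .
$$

Suppose instead that $h^{2k}\ge s\varepsilon^{2m-2}/3$. The map $\mathcal T_0(\cdot,0)$ is continuous from $L^2$ to $H^1$. We can therefore choose $\phi\in C_c^\infty(D)$ close to $f$ in $L^2$ and $\delta\in(0,1)$, independently of $s$, such that

$$
q\big(u_0,\mathcal T_0(\phi\omega,0)\big)\ge q_0/2\qquad\text{whenever }0\le\omega\le1\text{ and }\int_D(1-\omega)\le\delta .
$$

Let $\rho=\delta^{1/d}(s\varepsilon^{2m-2}/3)^{1/(2k)}$. Then $\rho\to0$ and $N\rho^d\le\delta$. Along a subsequence, $\omega_\rho$ has a weak-$*$ limit $\omega$ in $L^\infty(D)$. This is also the limit of the indicator function of the union of the empty cubes, so $0\le\omega\le1$ and $\int_D(1-\omega)\le\delta$.

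The functions $r_n=-t\phi\omega_\rho$ are bounded and satisfy $\varepsilon^{m-1}\|r_n\|_{H^k}\le Ct/\sqrt s$. They are thus admissible, and they converge to $-t\phi\omega$ in $H^{-1}$. The function $v_n=\mathcal T_\varepsilon(f+r_n,0)$ has zero residual at every sample point. By Proposition 2.2(ii),

$$
\limsup J_n(v_n)\le q\big(u_0-t\mathcal T_0(\phi\omega,0)\big)+Ct^2/s\le q_0-tq_0+C't^2/s .
$$

In both cases, taking $t$ to be a small multiple of $s$ gives

$$
\limsup\varepsilon^{2m-2}\|\widehat u_n\|_K^2\le\limsup J_n(\widehat u_n)\le q_0-cs .\tag{3.1}
$$

*Step 2: a smaller norm forces an error.* Both $\nabla\widehat u_n$ and $\varepsilon^{m-1}\nabla^m\widehat u_n$ are bounded in $L^2$. Along a further subsequence, let $Z$ be the two-scale limit of $\nabla\widehat u_n$. By (H2), the two-scale limit of $\nabla u_n$ is $Z_0=\Phi(y)\nabla u_0(x)$. This function is smooth in $y$. With norms and inner products taken in $L^2(D\times\mathbb T^d)$, we have $\|Z-Z_0\|\le e$ and $\|\nabla_y^{m-1}Z_0\|^2=q_0$. By (H1) and convexity,

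$$
\begin{aligned}
\liminf\varepsilon^{2m-2}\|\nabla^m\widehat u_n\|^2_{L^2(D)}&\ge\|\nabla_y^{m-1}Z\|^2\\
&\ge q_0+2\big\langle(-\Delta_y)^{m-1}Z_0,\,Z-Z_0\big\rangle\ \ge\ q_0-Ce .
\end{aligned}\tag{3.2}
$$

Combining (2.2), (3.1), and (3.2) gives $Ce\ge cs$. ∎

The comparison functions in this proof vanish on $\partial D$. The bound therefore holds for any number of boundary points and any weight on the boundary term.

### 3.2. Uniform convergence of the learned operator

For $A\in[0,\infty]$ and $B\in(0,\infty]$, consider on $H^1(D)$ the functional

$$
J(u)=A\|\mathcal L_0u-f\|^2+B\|u-g\|_{L^2(\sigma)}^2+q(u).\tag{3.3}
$$

An infinite weight stands for the corresponding constraint. The first term is omitted if $A=0$. If $A>0$, it is $+\infty$ unless $\mathcal L_0u\in L^2$.

The functional $J$ is coercive, strictly convex, weakly lower semicontinuous, and finite at $\mathcal T_0(f,g)$. It thus has a unique minimizer $\mathcal S_{A,B}(f,g)$, which depends linearly on $(f,g)$. Comparison with $\mathcal T_0(f,g)$ shows that $\mathcal S_{A,B}$ is bounded from $L^2\times H^{1/2}$ to $H^1$. Note that $\mathcal S_{\infty,\infty}=\mathcal T_0$.

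**Theorem 3.2 (Limit of the learned operator).** *Let the points be uniformly random and assume (2.14). Suppose that $A_n\to A\in[0,\infty]$ and $B_n\to B\in(0,\infty]$, which always holds along a subsequence. Then*

$$
\sup_{\|(f,g)\|_{\mathcal F}\le1}\operatorname{dist}_\varepsilon\big(\widehat{\mathcal T}_{\lambda,N}(f,g),\,\mathcal S_{A,B}(f,g)\big)\to0\qquad\text{in probability.}
$$

*In particular, if also $\lambda=o(\varepsilon^{2m-2})$ and $N=o(N^*_\varepsilon)$, then $A=0$ and $B=\infty$. The limit is then independent of $f$ and solves*

$$
\nabla\cdot(Q\nabla u)=0\ \text{ in }D,\qquad u=g\ \text{ on }\partial D .
$$

*Proof.* The last assertion follows from the first one and Proposition 2.5(i). To prove the first, define $p\in(1,2)$ by $d(1/p-1/2)=\theta/8$. The embedding $L^p(D)\subset H^{-1}(D)$ is compact.

*Step 1: reduction to deterministic sequences.* Suppose that, along a subsequence, the supremum exceeds some $\delta>0$ with probability at least $\delta$. By Propositions 2.4 and 2.5, Markov's inequality, and the law of large numbers, we can select one realization in this event for each large $n$ such that:

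- inequalities (2.11) and (2.12) hold, and $\|w\|_{L^{p/(2-p)}}\le C$;
- the empirical measures of the $Y_i$ converge weakly to $\sigma$;
- the convergence in Proposition 2.5(ii) holds for all $\phi\in C(\overline D)$.

For the last two points, we use that weak convergence of finite positive measures on a compact set is metrizable.

Choose inputs $(f_n,g_n)$ in the unit ball of $\mathcal F$ for which the distance exceeds $\delta$. After extraction, they converge to some $(f,g)$ in $L^2\times H^{1/2}$. Let $J_n$ and $\widehat u_n$ be the risk and the estimator for $(f_n,g_n)$. Let $J$ be the functional (3.3) for $(f,g)$, and let $u_*$ be its minimizer. Since $\mathcal S_{A,B}(f_n,g_n)\to u_*$ in $H^1$, we reach a contradiction if we show that $\operatorname{dist}_\varepsilon(\widehat u_n,u_*)\to0$ along a further subsequence.

*Step 2: a priori estimates.* The mean $\bar u$ of a function $u\in H^m(D)$ satisfies $|\bar u|\le\|u\|_Y+\|u-\bar u\|_Y$. Hence (2.11), (2.12), and the trace and Poincaré inequalities give

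$$
\|u\|_{H^1}\le C\big(\|\mathcal L_\varepsilon u\|_X+\|u\|_Y+\varepsilon^{m-1}\|u\|_K\big).\tag{3.4}
$$

By (2.16) and Hölder's inequality,

$$
\|r\|_{L^p}^2\le C\kappa_n\big(B_n\|r\|_X^2+\varepsilon^{2m-2}\|r\|_{H^k}^2\big).\tag{3.5}
$$

Every sequence $r_n$ for which the parenthesis in (3.5) is bounded is admissible. Indeed, the Gagliardo–Nirenberg inequality gives $\|r\|\le C(\rho^{-\theta/8}\|r\|_{L^p}+\rho^k\|r\|_{H^k})$ for $0<\rho\le1$. Taking $\rho=\varepsilon^2$ and using $\kappa_n\le C\varepsilon^{\theta-2}$, we obtain $\varepsilon\|r_n\|\le C(\varepsilon^{\theta/4}+\varepsilon^k)\to0$.

*Step 3: comparison functions.* Let $\phi\in C_c^\infty(D)$ and $\psi\in C^\infty(\partial D)$, with $\phi=0$ if $A=\infty$ and $\psi=0$ if $B=\infty$. Put

$$
r_n=A_n\sum_\Box\phi(x_\Box)W_\Box,\qquad v_n=\mathcal T_\varepsilon(f_n+r_n,\,g_n+\psi),\qquad v=\mathcal T_0(f+\phi,\,g+\psi).
$$

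If $A=\infty$, then $r_n=0$. Otherwise,

$$
\mathcal E(r_n)=A_n^2\varepsilon^d\sum_\Box\phi(x_\Box)^2M_\Box=A_n\big(\|\phi\|^2+o(1)\big).
$$

By Step 2, $r_n$ is admissible and $\|r_n\|_{L^p}^2\le C\kappa_nA_n\le C$. For $\varphi\in C(\overline D)$, it follows that

$$
\int_Dr_n\varphi=A_n\varepsilon^d\sum_\Box\phi(x_\Box)\varphi(x_\Box)M_\Box+o(1)\to\int_D\phi\varphi .
$$

So $r_n\to\phi$ weakly in $L^p$ and strongly in $H^{-1}$. By (H2) and Proposition 2.2(ii),

$$
\operatorname{dist}_\varepsilon(v_n,v)\to0,\qquad J_n(v_n)=\mathcal E(r_n)+B_n\|\psi\|_Y^2+q(v)+o(1)\to J(v).\tag{3.6}
$$

*Step 4: lower bound on the risk.* Taking $\phi=\psi=0$ in (3.6) shows that $J_n(\widehat u_n)$ is bounded. By (3.4), a subsequence of $\widehat u_n$ converges weakly in $H^1$ to some $u$. We claim that

$$
\liminf J_n(\widehat u_n)\ge J(u).\tag{3.7}
$$

Let $z_n=\mathcal L_\varepsilon\widehat u_n-f_n$. By (2.7), the parenthesis in (3.5) is bounded for $r=z_n$. So $z_n$ is admissible and $\|z_n\|_{L^p}^2\le C\kappa_n$. Proposition 2.2(i) gives, for every cutoff $\zeta$,

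$$
J_n(\widehat u_n)\ge\Big[B_n\|z_n\|_X^2+\|\zeta Rz_n\|^2\Big]+B_n\|\widehat u_n-g_n\|_Y^2+\int_D\zeta^2Q\nabla u\cdot\nabla u-o(1).\tag{3.8}
$$

Consider first the boundary term. Extend $g_n$ to a bounded sequence in $H^m(D)$, and apply (2.12) to $\widehat u_n-g_n-\varphi$ with $\varphi\in C^\infty(\overline D)$. Since $h=o(\varepsilon)$ and the trace map $H^1(D)\to L^2(\sigma)$ is compact,

$$
\limsup\|\widehat u_n-g_n-\varphi\|_Y\le C\|u-g-\varphi\|_{L^2(\sigma)} .
$$

Also, $\|\varphi\|_Y\to\|\varphi\|_{L^2(\sigma)}$. By density, $\|\widehat u_n-g_n\|_Y\to\|u-g\|_{L^2(\sigma)}$. This yields the boundary term of $J$, including the constraint $u=g$ when $B=\infty$. If $A=0$, we obtain (3.7) by letting $\zeta$ increase to one.

If $A>0$, then $\kappa_n$ is bounded by Proposition 2.5(i). After extraction, $z_n\rightharpoonup z$ in $L^p$. The convergence of the fluxes gives $\mathcal L_0u=f+z$. If $A=\infty$, then $\kappa_n\to0$ and $z=0$, and (3.7) follows again.

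It remains to treat $0<A<\infty$. Let $\phi\in C_c^\infty(D)$, and take $\zeta=1$ near its support. Let $\vartheta$ be a smooth periodic function with values in $[0,1]$ that vanishes near the faces of the unit cell. Then $\mathbf 1_\Box\vartheta_\varepsilon z_n\in H_0^k(\Box)$. By (2.9), $R(\vartheta_\varepsilon z_n)=\vartheta_\varepsilon Rz_n+o(1)$ in $L^2$. The bracket in (3.8) is therefore at least

$$
\sum_{\Box:\ \phi(x_\Box)\ne0}\mathcal E(\mathbf 1_\Box\vartheta_\varepsilon z_n)-o(1).
$$

Applying (2.15) to $r/t$ shows that $\mathcal E(r)\ge2t\int r-t^2\varepsilon^dM_\Box$ for all $r\in H^k_0(\Box)$ and $t\neq0$. We use this with $t=A_n\phi(x_\Box)$ and sum over the cells. The lower limit of the bracket is then at least

$$
A\Big(2\int_D\phi z-\|\phi\|^2\Big)-C_\phi\|1-\vartheta\|_{L^{p/(p-1)}(\mathbb T^d)} .
$$

Let $\vartheta$ and then $\zeta$ increase to one, and take the supremum over $\phi$. This shows that $z\in L^2$ and produces the term $A\|z\|^2$. Thus (3.7) holds in all cases.

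*Step 5: conclusion.* Since $\widehat u_n$ minimizes the quadratic functional $J_n$, the difference $J_n(v_n)-J_n(\widehat u_n)$ equals the risk (2.4) with zero data, evaluated at $v_n-\widehat u_n$. By (3.4), (3.6), and (3.7),

$$
\limsup\|v_n-\widehat u_n\|_{H^1}^2\le C\big(J(v)-J(u_*)\big).
$$

Therefore

$$
\limsup\operatorname{dist}_\varepsilon(\widehat u_n,u_*)\le C\big(J(v)-J(u_*)\big)^{1/2}+C\|v-u_*\|_{H^1},
$$

with $C$ independent of $\phi$ and $\psi$. Let $\psi\to u_*-g$ in $H^{1/2}(\partial D)$. Let $\phi\to\mathcal L_0u_*-f$, in $L^2$ if $A>0$ and in $H^{-1}$ if $A=0$. These choices are compatible with the constraints imposed by infinite weights. Then $v\to u_*$ in $H^1$ and $J(v)\to J(u_*)$, which completes the proof. ∎

**Corollary 3.3 (Sharp threshold).** *Let the points be uniformly random and let $\varepsilon\to0$. The following are equivalent.*

*(a) $\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T_\varepsilon\|_{\mathcal F\to H^1}\to0$ in probability.*

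*(b) For some nonzero $f\in H^k(D)$, $\|(\widehat{\mathcal T}_{\lambda,N}-\mathcal T_\varepsilon)(f,0)\|_{H^1}\to0$ in probability.*

*(c) $N\varepsilon^{d(m-1)/(m-2)}\to\infty$ and $\lambda=o(\varepsilon^{2m-2})$.*

*Under (2.14), the equivalence also holds with $L^2$ in place of $H^1$.*

*Proof.* Clearly (a) implies (b). Theorem 3.1, applied along subsequences, shows that (b) implies (c).

If (c) holds, then (2.14) holds for large $n$ with $\theta=\min\{1/2,d/k\}$, and $A=B=\infty$. Theorem 3.2 shows that $\widehat{\mathcal T}_{\lambda,N}$ approaches $\mathcal T_0$ in $\operatorname{dist}_\varepsilon$, uniformly on the unit ball of $\mathcal F$. The same is true of $\mathcal T_\varepsilon$, by (H2) and compactness. This gives (a).

Finally, assume (2.14) and suppose that (c) fails. Along a subsequence, the weights converge and $A<\infty$. Let $f\ne0$, $g=0$, and $u_0=\mathcal T_0(f,0)$. For small $t>0$,

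$$
J\big((1-t)u_0\big)=At^2\|f\|^2+(1-t)^2q(u_0)<J(u_0).
$$

Hence $\mathcal S_{A,B}(f,0)\ne u_0$, and the $L^2$ error has a positive limit along this subsequence. ∎

**Remark 3.4 (Consequences for error bounds).** These results do not contradict [14], where the equation is fixed. They limit how its bounds can be made uniform in the medium. Suppose that, for one input $(f,0)$ with $f\neq0$ and some rule for $\lambda$, the $H^1$ error is at most $C\varepsilon^{-s}N^{-r}$ with positive probability, for all $N$ and all small $\varepsilon$, where $r,s>0$. Then Theorem 3.1 forces $s/r\ge d(m-1)/(m-2)$.

For the rule $\lambda=N^{-\alpha}$ with $0<\alpha<1/2$, which is the one analyzed in [14], the exact threshold is $N\varepsilon^{(2m-2)/\alpha}\to\infty$. If instead $N^\alpha\varepsilon^{2m-2}\to B\in(0,\infty)$, then Proposition 2.5(iii) shows that the learned operator converges to $\mathcal S_{B,B}$.

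### 3.3. Other kernels and bandwidths

The exponent in $N^*_\varepsilon$ cannot be improved by shrinking the bandwidth. Consider kernels $K_n$ whose norms satisfy

$$
c\|u\|_{K_n}\le\|u\|_{H^m}+\Lambda_n\|u\|\le C\|u\|_{K_n}\tag{3.9}
$$

for an arbitrary sequence $\Lambda_n\ge0$. Up to a scalar factor, which can be absorbed into $\lambda$, this covers all kernels $\varphi((x-x')/\eta_n)$ with $\widehat\varphi(\xi)\asymp(1+|\xi|^2)^{-m}$ and $0<\eta_n\le1$. To see this, take $\Lambda_n=\eta_n^{-m}$ and use an extension operator that is bounded on both $L^2$ and $H^m$.

**Proposition 3.5.** *Assume (3.9) and $N=o(N^*_\varepsilon)$. For every nonzero $f\in H^k(D)$, all $\lambda>0$, and all sample points, the estimator built from $K_n$ satisfies $\liminf\|(\widehat{\mathcal T}_{\lambda,N}-\mathcal T_\varepsilon)(f,0)\|_{H^1}>0$.*

*Proof.* Choose $\rho$ with $N\rho^d\to0$ and $\varepsilon^{m-1}\rho^{-k}\to0$. Then $F_n=f(1-\omega_\rho)$ tends to zero in $H^{-1}$, and $\varepsilon|F_n|_k\to0$. Hence $v_n=\mathcal T_\varepsilon(F_n,0)$ tends to zero in $H^1$, and $\varepsilon^{m-1}\|v_n\|_{H^m}\to0$ by (2.8). Since $v_n$ has zero residual at all sample points,

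$$
\|\widehat u_n\|_{K_n}\le\|v_n\|_{K_n}=o(\varepsilon^{1-m}+\Lambda_n).
$$

Along a subsequence with $\Lambda_n\ge\varepsilon^{1-m}$, we get $\|\widehat u_n\|\to0$, so the $L^2$ error tends to $\|u_0\|>0$. Along a subsequence with $\Lambda_n<\varepsilon^{1-m}$, we get $\varepsilon^{m-1}\|\widehat u_n\|_{H^m}\to0$. Then (3.2) shows that every limit $e$ of the gradient errors satisfies $Ce\ge q_0$. ∎

The experiments in [14] use the Gaussian kernel. With a fixed bandwidth and polynomially small regularization, it loses the flow entirely.

**Proposition 3.6.** *Let $K$ be a Gaussian kernel with fixed bandwidth, let the points be uniformly random, and let $N\to\infty$. Suppose that $\lambda\ge\max\{\varepsilon,1/N\}^\gamma$ for some fixed $\gamma>0$. Then, with the supremum taken over continuous inputs,*

$$
\sup_{\|f\|_\infty+\|g\|_\infty\le1}\|\nabla\widehat{\mathcal T}_{\lambda,N}(f,g)\|\to0\qquad\text{in probability.}
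$$

*This applies whenever $\lambda=N^{-\alpha}$ with $\alpha>0$ and $N$ is bounded by a power of $1/\varepsilon$.*

*Proof.* Comparison with the zero function gives $\|\mathcal L_\varepsilon\widehat u_n\|_X\le2$ and $\|\widehat u_n\|_K\le\lambda^{-1/2}$. The Gaussian RKHS embeds into $H^m(D)$ for every $m$. By (2.11), for each integer $m>2+d/2$ and with probability tending to one,

$$
\|\nabla\widehat u_n\|\le C_m\big(\varepsilon+\bar h^{m-1}\lambda^{-1/2}\big).
$$

Since $\bar h\le C\max\{\varepsilon,1/N\}^{1/(2d)}$, the right-hand side tends to zero if $m-1>\gamma d$. ∎

## 4. Examples

We illustrate Theorem 3.2 with two exact computations. In both, $d=2$, $m=4$, the points are uniformly random, and $\lambda=o(\varepsilon^6)$, so that $B=\infty$. This Matérn kernel is of class $C^5$, as the theory of [14] requires. The medium has about $\varepsilon^{-2}$ period cells, while $N^*_\varepsilon=\varepsilon^{-3}$.

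### 4.1. A smooth checkerboard: spurious absorption

Let $a(y)=2+\cos(2\pi y_1)\cos(2\pi y_2)$. This function is invariant under the symmetries of the square, so $\bar a=a_*\mathrm{Id}$ and $Q=q_*\mathrm{Id}$ with $a_*,q_*>0$.

Take $N\asymp\varepsilon^{-3}$, and pass to a subsequence with $A_n\to A\in(0,\infty)$. For $g=0$, expand $u$ and $f$ in the Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\mu_j$. Then

$$
J(u)=\sum_j\big[A(a_*\mu_ju_j-f_j)^2+q_*\mu_ju_j^2\big].
$$

Minimizing term by term shows that the learned limit solves

$$
-a_*\Delta u+\frac{q_*}{Aa_*}\,u=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .
$$

The kernel basis is interpreted in [14] as an approximation of the Green's function. At the critical sample size, the limit operator is instead the Green operator of a medium that absorbs fluid.

### 4.2. An isotropic medium learned as an anisotropic one

Let

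$$
a(y)=\big(1+\tfrac12\cos2\pi y_1\big)^{-1}\big(1+\tfrac12\cos4\pi y_2\big)^{-1}.
$$

The correctors are $\chi_1=\sin(2\pi y_1)/(4\pi)$ and $\chi_2=\sin(4\pi y_2)/(8\pi)$. Therefore

$$
\bar a=\frac2{\sqrt3}\,\mathrm{Id},\qquad Q=\frac{(2\pi)^6}8\operatorname{diag}(1,64).
$$

Take $N\asymp\varepsilon^{-t}$ with $2<t<3$. The number of points per cell tends to infinity, yet the learned limit solves $\partial_1^2u+64\,\partial_2^2u=0$ for every source. On the centered disc of area one, with $f=0$ and $g=x_1^2-x_2^2$, the true solutions converge to $x_1^2-x_2^2$. The learned solutions converge to

$$
x_1^2-x_2^2+\frac{63}{65}\Big(|x|^2-\frac1\pi\Big).
$$

## 5. Conclusions

For smooth periodic media satisfying (2.1), the Matérn kernel estimator with uniformly random points learns the Darcy solution operator in $H^1$ exactly when $N\gg\varepsilon^{-d(m-1)/(m-2)}$ and $\lambda\ll\varepsilon^{2m-2}$. No placement of the points weakens either condition. The excess factor $\varepsilon^{-d/(m-2)}$ over the number of period cells is a pollution effect caused by the kernel penalty, which charges for the correctors of the true solution. In the regime (2.14), the resulting bias is described by the variational problem (3.3).

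Several questions remain. Theorem 3.2 gives no rate of convergence, and our proofs do not cover layered, random, or discontinuous media. They also leave open the Gaussian kernel with an $\varepsilon$-dependent bandwidth or with superpolynomially small regularization.

## Appendix A. Proofs of the auxiliary estimates

*Proof of Lemma 2.1.* The identity $-\varepsilon\mathcal L_\varepsilon u=\varepsilon a_\varepsilon\Delta u+(\nabla a)_\varepsilon\cdot\nabla u$ gives

$$
\varepsilon|\mathcal L_\varepsilon u|_{k,U}\le C|\nabla u|_{m-1,U}.\tag{A.1}
$$

Together with (2.6), applied to $\nabla u$, this proves (2.7).

For (2.8), assume first that $u=0$ on $\partial D$. Cover $U$ by balls of radius $\varepsilon$ whose doubles lie in $D$, and by balls of radius $4\varepsilon$ centered on $\partial D$, in such a way that the doubled balls have bounded overlap. After dilation by $1/\varepsilon$, the coefficient is $a$, and the boundary is locally a graph with uniformly bounded derivatives. The local interior and boundary $H^m$ estimates [13, Sections 8.3–8.4] thus hold with uniform constants. Poincaré's inequality removes the $L^2$ norm of $u$ from their right-hand sides; on interior balls we first subtract the mean. Scaling back and summing gives

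$$
|\nabla u|_{m-1,U}\le C\big(\|\nabla u\|_{L^2(U')}+\varepsilon|\mathcal L_\varepsilon u|_{k,U'}\big).
$$

In general, apply this to $u-\tilde g$, where $\tilde g$ has the same trace as $u$ and $\|\tilde g\|_{H^m}\le C\|u\|_{H^{m-1/2}(\partial D)}$. Since $H^m(D)\subset C^1(\overline D)$, we have $|\nabla\tilde g|_{m-1,U'}\le C(|U'|^{1/2}+\varepsilon)\|\tilde g\|_{H^m}$. This bound and (A.1) give (2.8). ∎

*Proof of Proposition 2.4.* Extend functions on $D$ to $\mathbb R^d$ by a bounded Sobolev extension operator. There is $\rho_0>0$ with the following property. For $\rho\le\rho_0$, the cubes $I\subset D$ of the grid $\rho\mathbb Z^d$ have concentric dilates $I^*$, by a fixed factor, that cover $D$ with bounded overlap.

Let $V$ be a space of functions on $I$, of bounded dimension, such that $\sup_I|v|^2\le C|I|^{-1}\|v\|_{L^2(I)}^2$ for all $v\in V$. Call $I$ *good for $V$* if it contains at most $2N|I|$ sample points and

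$$
\|v\|_{L^2(I)}^2\le2\|\mathbf 1_Iv\|_X^2\qquad\text{for all }v\in V .
$$

In an orthonormal basis of $V$, each entry of the empirical Gram matrix is an average of independent variables whose size and variance are at most $C/|I|$. Bernstein's inequality, applied to these entries and to the number of points, gives

$$
\mathbb P(I\text{ is not good for }V)\le Ce^{-cN|I|}.\tag{A.2}
$$

*Proof of (2.11).* Let $\ell$ be a large constant, and let $\rho\in[\ell\bar h,2\ell\bar h]$ be an integer multiple of $\varepsilon$. Each cube $I$ is then a union of period cells, up to a null set. Let $P$ be a polynomial of degree less than $m$. Replacing $\nabla P$ by its mean on each cell causes an error in $L^2(I)$ of at most

$$
C\varepsilon\|\nabla^2P\|_{L^2(I)}\le C\ell^{-1}\|\nabla P\|_{L^2(I)} .
$$

The term $\varepsilon a_\varepsilon\Delta P$ obeys the same bound. By (2.1), the matrix $\int_{\mathbb T^d}\nabla a\otimes\nabla a$ is positive definite. Hence, for large $\ell$,

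$$
\|\varepsilon\mathcal L_\varepsilon P\|_{L^2(I)}\ge c\|\nabla P\|_{L^2(I)},\qquad\sup_I|\varepsilon\mathcal L_\varepsilon P|\le C|I|^{-1/2}\|\nabla P\|_{L^2(I)},
$$

with constants independent of $\ell$. So (A.2) applies to the space $V$ of all functions $\mathcal L_\varepsilon P$. There are at most $N$ cubes, and $N|I|\ge\ell^d\log N$. For large $\ell$, all cubes are therefore good with probability tending to one.

Since $m-2>d/2$, the Bramble–Hilbert lemma provides a polynomial $P$ with

$$
\sup_{I^*}\big(|\nabla(u-P)|+\rho|\nabla^2(u-P)|\big)\le C\rho^{m-1-d/2}\|\nabla^mu\|_{L^2(I^*)} .
$$

The right-hand side also bounds $|\varepsilon\mathcal L_\varepsilon(u-P)|$, up to a constant. On a good cube we obtain

$$
\begin{aligned}
\|\nabla u\|_{L^2(I^*)}&\le C\|\nabla P\|_{L^2(I)}+C\rho^{m-1}\|\nabla^mu\|_{L^2(I^*)}\\
&\le C\varepsilon\|\mathbf 1_I\mathcal L_\varepsilon u\|_X+C\rho^{m-1}\|\nabla^mu\|_{L^2(I^*)} .
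\end{aligned}
$$

Summing the squares proves (2.11).

*Proof of (2.12).* Cover $\partial D$ by $O(h^{1-d})$ coordinate balls of radius comparable to $h$, with bounded overlap. By Bernstein's inequality, each ball contains at most $CNh^{d-1}$ points, except with probability $e^{-c/h}$. Outside the union of these events, the scaled Sobolev inequality on each ball gives

$$
\|u\|_Y^2\le C\sum_{j=0}^{m-1}h^{2j}\|u\|_{H^j(\partial D)}^2 .
$$

Interpolation and the trace theorem yield (2.12).

*Proof of (2.13).* Let $V$ now be the space of polynomials of degree less than $k$. For $j\ge0$, let $D_j$ be the intersection of $D$ with the union of the dilates $I^*$ of the good cubes of side $2^jh$. If $2^jh>\rho_0$, put $D_j=D$.

For a cube of side $\rho$, there is $P\in V$ with $\sup_{I^*}|r-P|\le C\rho^{k-d/2}\|\nabla^kr\|_{L^2(I^*)}$. Arguing as above, we get

$$
\|r\|_{L^2(D_j)}^2\le C\,2^{2kj}\big(\|r\|_X^2+h^{2k}\|r\|_{H^k}^2\big).
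$$

This bound is trivially true when $2^jh>\rho_0$. By (A.2), $\mathbb P(x\notin D_j)\le C\exp(-c2^{jd})$ for each $x\in D$. Let $j(x)$ be the first index with $x\in D_j$, and set $w(x)=2^{(2k+1)j(x)}$. All moments of $w(x)$ are bounded, uniformly in $x$ and $N$. Finally,

$$
\int_D\frac{r^2}w\le\sum_{j\ge0}2^{-(2k+1)j}\|r\|^2_{L^2(D_j)},
$$

which proves (2.13). ∎

## References

[1] G. Allaire, *Homogenization and two-scale convergence*, SIAM J. Math. Anal., 23 (1992), pp. 1482–1518.

[2] I. Babuška and S. Sauter, *Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers?*, SIAM J. Numer. Anal., 34 (1997), pp. 2392–2423.

[3] M. Bacchetta, T. Ehring, and B. Haasdonk, *On symmetric kernel collocation for nonlinear PDEs*, arXiv:2607.06276.

[4] P. Batlle, Y. Chen, B. Hosseini, H. Owhadi, and A. M. Stuart, *Error analysis of kernel/GP methods for nonlinear and parametric PDEs*, J. Comput. Phys., 520 (2025), 113488.

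[5] J. Bona-Pellissier, G. Meanti, M. Santacesaria, and L. Rosasco, *PIKS: Universal physics-informed kernel methods*, arXiv:2607.27062.

[6] A. Bonito, R. DeVore, G. Petrova, and J. W. Siegel, *Convergence and error control of consistent PINNs for elliptic PDEs*, arXiv:2406.09217.

[7] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, and L. Rosasco, *Fast learning rates for physics-informed kernel methods*, arXiv:2609.18901.

[8] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997, pp. 45–93.

[9] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, 1993.

[10] C. Franke and R. Schaback, *Solving partial differential equations by collocation using radial basis functions*, Appl. Math. Comput., 93 (1998), pp. 73–82.

[11] A. Gangal, L. Kim, and S. P. Carney, *Physics informed neural networks for elliptic equations with oscillatory differential operators*, arXiv:2212.13531.

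[12] P. Giesl and H. Wendland, *Meshless collocation: Error estimates with application to dynamical systems*, SIAM J. Numer. Anal., 45 (2007), pp. 1723–1741.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[14] J. Hu and J.-P. Ortega, *Kernel learning of PDE solution operators*, arXiv:2605.09643.

[15] V. V. Jikov, S. M. Kozlov, and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*, Springer, 1994.

[16] R. Katende, *Non-asymptotic variational learning for monotone nonlinear multiscale elliptic equations: Scale-robust primal-dual bounds and strong-form statistical ill-conditioning*, arXiv:2607.15702.

[17] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, IMA J. Numer. Anal., 44 (2024), pp. 1346–1371.

[18] W. T. Leung, G. Lin, and Z. Zhang, *NH-PINN: Neural homogenization based physics-informed neural network for multiscale problems*, arXiv:2108.12942.

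[19] T. Luo and Q. Zhou, *On residual minimization for PDEs: Failure of PINN, modified equation, and implicit bias*, arXiv:2310.18201.

[20] G. Nguetseng, *A general convergence result for a functional related to the theory of homogenization*, SIAM J. Math. Anal., 20 (1989), pp. 608–623.

[21] H. Owhadi, *Bayesian numerical homogenization*, Multiscale Model. Simul., 13 (2015), pp. 812–828.
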